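# Sharp Coreset Guarantees for Incremental Gradient Training of Convex Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental gradient (IG) methods can be run on a weighted subset of the training data, at the price of converging only to a neighborhood of the optimum. Mirzasoleiman, Bilmes and Leskovec bound this neighborhood in terms of an assumed gradient error. We remove the assumption and bound it in terms of the subset size $r$, with one subset serving every $\mu$-strongly convex regularizer.

For arbitrary convex Lipschitz losses in dimension $d\le4$, we obtain radius $O(r^{-(d+3)/(3d+1)})$, which beats random sampling by a power of $r$. Dimension five is critical: the optimal radius is $\Theta(r^{-1/2})$ for $d=5$ and $\Theta(\sqrt{d\log(er/d)/r})$ for $d\ge6$. For smooth losses, we determine the optimal radius up to absolute constants in every dimension and for every condition number. We also give a fixed processing order that shrinks the $O(1/k)$ term of IG by a power of $r$.

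## 1 Introduction

The cost of training a model grows with the number of examples, so it is natural to train on a few representative ones. We study this idea for regularized empirical risk minimization:

$$
w_*=\arg\min_{w\in\mathcal W}f(w),\qquad f=F+\rho,\qquad F=\frac1n\sum_{i=1}^n f_i .
$$

The losses $f_i:\mathbb R^d\to\mathbb R$ are convex, the regularizer $\rho:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex, and $\mathcal W$ is a compact convex set of diameter at most $D$. A *coreset of size $r<n$* is a set $S$ of at most $r$ indices, with weights $\gamma_j\ge0$ that sum to one. We write

$$
F_S=\sum_{j\in S}\gamma_jf_j,\qquad E=F_S-F,\qquad f_S=F_S+\rho,\qquad w_S=\arg\min_{\mathcal W}f_S .
$$

Mirzasoleiman et al. (2020) introduced the selection method CRAIG and analyzed IG on a coreset that satisfies $\sup_{\mathcal W}\|\nabla E\|\le\epsilon$. Their Theorem 1, for Lipschitz losses, gives convergence to a neighborhood of radius $O(\sqrt\epsilon)$. Their Theorem 2, for smooth losses, gives radius $2\epsilon/\mu$.

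Three difficulties remain. First, neither theorem relates $\epsilon$ to $r$. Second, for Lipschitz losses no such relation exists: already in the plane, $\epsilon$ can be of constant order however large $r$ is. Third, for ill-conditioned smooth problems, $\epsilon/\mu$ can exceed the diameter of $\mathcal W$.

We therefore study the neighborhood directly. CRAIG selects its subset before training and without reference to the regularizer, so the relevant quantity is the *radius*

$$
R_\mu(S)=\sup\{\|w_S-w_*\|:\ \rho\text{ is }\mu\text{-strongly convex}\}.
$$

For Lipschitz losses and $r\ge d$, we obtain a radius of order

$$
\delta_r=\begin{cases}r^{-(d+3)/(3d+1)},&d\le5,\\[2pt] \sqrt{d\log(er/d)/r},&d\ge6.\end{cases}
$$

The exponents for $d=1,\dots,5$ are $1,\frac57,\frac35,\frac7{13},\frac12$. We prove matching lower bounds for $d=1$ and all $d\ge5$. Hence, in the worst case, **selection beats sampling by a power of $r$ exactly when $d\le4$**. For $d=2,3,4$, the rate $\delta_r$ is optimal for the gradient-matching condition we use, but our bounds on the radius itself do not meet.

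For losses with $\beta$-Lipschitz gradients and $r\ge256d$, we show that the optimal radius is $D\zeta_r$, up to absolute constants, where

$$
\zeta_r=\min\Big\{1,\ r^{-1/d}\min\big(\xi,\ \xi^{\frac{d-1}{2d}}\big)\Big\},\qquad \xi=\frac\beta\mu\sqrt{\frac dr}.
$$

Thus the radius is linear in the condition number $\beta/\mu$ only up to $\sqrt{r/d}$. Beyond that point it grows more slowly than the square root.

These results concern the best possible subsets. We make no claim about the time needed to find them. Throughout, $K$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to absolute constants unless stated otherwise.

## 2 Related Work

Gradient matching was developed further by Killamsetty et al. (2021), and Huang et al. (2021) rebuild local coresets along the trajectory. These methods reselect data during training. For a single known objective, Carathéodory's theorem preserves the minimizer with $d+1$ points, but the choice uses the minimizer (see Hanneke et al., 2025).

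For general Lipschitz losses, the closest guarantee we know is due to Davis and Drusvyatskiy (2018). They show that a random sample preserves proximal points uniformly, with error of order $\sqrt{d\log r/r}$. Our upper bound for $d\ge6$ is a sampling bound of this kind, and our contribution there is the lower bound. Sharper results are known for structured losses, such as analytic functions of an inner product (Karnin and Liberty, 2019) and regularized linear classification (Alishahi et al., 2026).

For sums of absolute values of affine functions, the best uniform error in *loss values* is about $r^{-1/2-3/(2d)}$ (Bourgain et al., 1989; Matoušek, 1996). Passing from values to minimizers costs a square root, so even that rate gives no power gain over sampling once $d\ge3$.

On $r$ smooth components, the worst-case distance after $k$ epochs is of order $1/k$ for an arbitrary fixed order and about $1/(\sqrt r\,k)$ for a random one (Safran and Shamir, 2020; Mishchenko et al., 2020). Partial sums of gradients govern this dependence (Mohtashami et al., 2022). Reordering along the trajectory gives about $1/(rk)$ (Lu et al., 2022; Carrell et al., 2025). Our order beats the random one in its dependence on $r$, and it is fixed before the regularizer is known.

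We borrow several techniques. Partial coloring with chaining and repeated reweighting follow Matoušek (1995, 1996) and Lovett and Meka (2015). The shrinking step in Lemma 2 is the Macbeath-region argument (Ewald et al., 1970; Bárány and Larman, 1988), and counting caps by dual volume appears in Arya et al. (2020). Hiding sign patterns in separate pieces of a convex loss follows Feldman (2016). Tian and Royset (2025) show that sampled subdifferentials need not converge uniformly. Our Fourier estimate is the classical one for half-space discrepancy (Beck and Chen, 1987).

## 3 Coresets with Small Radius

We first give two conditions that bound the radius. We then describe a selection procedure and state what it achieves with budget $r$. All proofs are in the Appendix.

### 3.1 Two Upper Bounds on the Radius

We say that $S$ is *$(\epsilon,s)$-matching* if

$$
|E(w)-E(w')|\le\epsilon\,(\|w-w'\|+s)\qquad\text{for all }w,w'\in\mathcal W .
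$$

The gradient condition of CRAIG gives this with $s=0$. For $s>0$, only difference quotients over distances of order $s$ or more need to be accurate.

**Lemma 1.**

(a) *If $S$ is $(\epsilon,s)$-matching, then $R_\mu(S)\le\epsilon/\mu+\sqrt{\epsilon s/\mu}$.*

(b) *Let $Z_\delta$ be the set of points of $\mathcal W$ with some coordinate in $(\delta/\sqrt d)\mathbb Z$. If $|E|\le\eta$ on $Z_\delta$, then $R_\mu(S)\le\max\{4\delta,\sqrt{8\eta/\mu}\}$.*

Part (b) asks for accuracy only on the walls of a grid. It is the source of the gain for ill-conditioned problems.

### 3.2 The Selection Algorithm

A *partial coloring* is a vector in $[-1,1]^m$ with at least half of its entries equal to $\pm1$.

> **Algorithm 1.** Start with $\gamma_i=1/n$. While the number $M$ of positive weights exceeds $r$:
>
> 1. Let $A$ index the $\lceil M/2\rceil$ smallest positive weights.
> 2. Find a partial coloring $x$ of $A$ with $\sum_Ax_j\gamma_j=0$ for which $\sum_Ax_j\gamma_jf_j$ is small in the chosen error measure.
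> 3. Replace $x$ by $-x$ if needed, so that at least $|A|/4$ entries equal $-1$.
> 4. Set $\gamma_j\leftarrow(1+x_j)\gamma_j$ for $j\in A$.

For nonsmooth losses, Step 2 rests on the following fact about increments of convex functions. It is our main tool. For $v\in\mathbb R^m$, let $|v|_1=\frac1m\sum_j|v_j|$ and $|v|_2=\|v\|/\sqrt m$.

**Lemma 2.** *Let $g_1,\dots,g_m$ be convex and $1$-Lipschitz on $\mathbb R^d$. Fix a unit vector $e$ and $h\in(0,1]$, and put*

$$
\Delta(w)=\big(g_j(w+he)-g_j(w)\big)_{j\le m}.
$$

*For every $\eta>0$ there are at most $K_d\,h^{(d+3)/2}\eta^{-(d+1)}$ subspaces of $\mathbb R^m$, each of dimension at most $d+1$, such that every $\Delta(w)$ with $w\in[0,1]^d$ is within $|\cdot|_2$-distance $\eta$ of one of them or of $0$. The constant $K_d$ depends only on $d$.*

### 3.3 Guarantees for a Given Budget

**Lemma 3.**

(a) *If the losses are $C$-Lipschitz and $r\ge d$, some coreset of size $r$ is $(KC\delta_r,D\delta_r)$-matching.*

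(b) *If the losses have $\beta$-Lipschitz gradients and $r\ge256d$, then for each $\mu>0$ some coreset of size $r$ has all $\gamma_j\le4/r$ and $R_\mu(S)\lesssim D\zeta_r$.*

(c) *If also $\|\nabla f_i\|\le C$ on $\mathcal W$, the coreset in (b) can be ordered so that*

$$
\max_l\sup_{w\in\mathcal W}\Big\|\sum_{j\le l}\gamma_j\big(\nabla f_j(w)-\nabla F_S(w)\big)\Big\|\le P_r:=K(C+\beta D)\sqrt d\,\Big(r^{-\frac12-\frac1d}+\frac{\log^2r}{r}\Big).
$$

## 4 Convergence Rate Analysis

### 4.1 IG on a Coreset

Number the elements of $S$ in processing order, and let $\phi_j=f_j+\rho$. From $w_0\in\mathcal W$, epoch $k\ge0$ computes

$$
v_0=w_k,\qquad v_j=v_{j-1}-\alpha_k\gamma_j\nabla\phi_j(v_{j-1}),\qquad w_{k+1}=\Pi_{\mathcal W}(v_{|S|}).
$$

In the nonsmooth case we use subgradients and project after every step.

### 4.2 Convergence for Lipschitz Losses

**Theorem 1.** *Let the losses be convex and $C$-Lipschitz, and let $r\ge d$. There is a coreset of size $r$, depending only on the losses and $\mathcal W$, with the following property. For every $\mu>0$ and every $\mu$-strongly convex $\rho$, IG in any order with $\alpha_k=2/(\mu(k+2))$ satisfies*

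$$
\|w_k-w_*\|\le\frac{2G}{\mu\sqrt k}+K\Big(\frac C\mu+\sqrt{\frac{CD}\mu}\Big)\delta_r\qquad(k\ge1),
$$

*where $G$ bounds the subgradients of the $\phi_j$ on $\mathcal W$.*

The $O(1/\sqrt k)$ rate is that of Theorem 1 of Mirzasoleiman et al. The hypothesis on the gradient error is gone, and the neighborhood shrinks with $r$ on every data set.

### 4.3 Convergence for Smooth Losses

**Theorem 2.** *Let the losses be convex with $\beta$-Lipschitz gradients on $\mathbb R^d$, and let $\|\nabla f_i\|\le C$ on $\mathcal W$. For $r\ge256d$ and $\mu>0$ there is an ordered coreset of size $r$ with the following property.*

*Let $\rho$ be any $\mu$-strongly convex regularizer for which the $\phi_j$ have $L$-Lipschitz gradients. Put $k_0=\max\{2,8L/(\mu r)\}$ and $\alpha_k=2/(\mu(k+k_0))$. Then*

$$
\|w_k-w_*\|\le KD\zeta_r+\frac{9L(P_r+G_S)}{\mu^2k}+\Big(\frac{k_0}{k+k_0}\Big)^2D\qquad(k\ge1),
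$$

*where $G_S=\|\nabla f_S(w_S)\|$ vanishes if $w_S$ is interior to $\mathcal W$.*

This sharpens both terms in Theorem 2 of Mirzasoleiman et al. The conditional radius $2\epsilon/\mu$ becomes the optimal radius for $r$ points. For an interior minimizer, the gradient bound $C$ in the $1/k$ term becomes $P_r$, which is $O(r^{-1/2-1/d})$ for fixed $d\ge3$.

## 5 Lower Bounds

**Theorem 3.** *Let $r\ge d$, and let $\mathcal W$ be a ball of diameter $D$. In each case there is a data set of convex losses on which every coreset of size $r$ obeys the stated bound.*

(i) *For $C$-Lipschitz losses and $\mu=C/D$, we have $R_\mu(S)\gtrsim(C/\mu)\,\delta_r$ if $d=1$ or $d\ge5$. If $d\in\{2,3,4\}$, we have $R_\mu(S)\gtrsim(C/\mu)\,r^{-(d+5)/(4d)}$.*

(ii) *For $C$-Lipschitz losses and every $d$, if $S$ is $(\epsilon,D\delta_r)$-matching then $\epsilon\gtrsim C\delta_r$.*

(iii) *For differentiable $C$-Lipschitz losses and $d\ge2$, we have $\sup_{\mathcal W}\|\nabla E\|\gtrsim C$.*

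(iv) *For losses with $\beta$-Lipschitz gradients, every $d$ and every $\mu>0$, we have $R_\mu(S)\gtrsim D\zeta_r$.*

The radius bounds are witnessed by ridge penalties $\frac\mu2\|w-z\|^2$. Since IG converges to $w_S$, they are lower bounds on its limiting error. Part (iii) shows that Theorem 1 cannot be obtained through pointwise gradient matching.

## 6 Conclusion

We replaced the assumed gradient error in the convergence theory of CRAIG by guarantees in terms of the subset size. For smooth losses, the resulting radius is optimal in all dimensions and for all condition numbers. For Lipschitz losses, the power gain over sampling ends at dimension five. The exact radius exponent for Lipschitz losses in dimensions $2$, $3$ and $4$ remains open, as does finding these subsets at a cost comparable to greedy selection.

## Appendix A. Convergence Proofs

### A.1 Proof of Lemma 1

Let $u=\|w_S-w_*\|$.

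(a) Strong convexity gives $f(w_S)-f(w_*)\ge\mu u^2/2$ and $f_S(w_*)-f_S(w_S)\ge\mu u^2/2$. Adding them,

$$
\mu u^2\le E(w_*)-E(w_S)\le\epsilon(u+s),
$$

which implies the claim.

(b) Suppose $u\ge4\delta$. Along the segment from $w_*$ to $w_S$, some coordinate changes at rate at least $1/\sqrt d$. So the segment contains points $z_1,z_2\in Z_\delta$ within $\delta$ of $w_*$ and $w_S$, respectively. Along the segment, $f_S$ is nonincreasing and $f-\frac\mu2\|\cdot-w_*\|^2$ is nondecreasing. Therefore

$$
2\eta\ge E(z_1)-E(z_2)\ge f(z_2)-f(z_1)\ge\tfrac\mu2\big((u-\delta)^2-\delta^2\big)\ge\mu u^2/4.\qquad\square
$$

### A.2 Proof of Theorem 1

Take the coreset of Lemma 3(a), and put $u_k=\|w_k-w_S\|$. The subgradient bounds of the components $\gamma_j\phi_j$ sum to $G$. The one-epoch inequality of Nedić and Bertsekas (2001, Lemma 2.1) therefore reads

$$
u_{k+1}^2\le u_k^2-2\alpha_k\big(f_S(w_k)-f_S(w_S)\big)+\alpha_k^2G^2 .
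$$

By strong convexity,

$$
u_{k+1}^2\le\frac k{k+2}u_k^2+\frac{4G^2}{\mu^2(k+2)^2}.
$$

Induction gives $u_k^2\le4G^2/(\mu^2(k+2))$ for $k\ge1$. Lemma 1(a) bounds $\|w_S-w_*\|$, and the triangle inequality finishes the proof. $\square$

### A.3 Proof of Theorem 2

Take the ordered coreset of Lemma 3(b,c), and again put $u_k=\|w_k-w_S\|$. Following Mishchenko et al. (2020), compare epoch $k$ with the points

$$
y_j=w_S-\alpha_k\sum_{l\le j}\gamma_l\nabla\phi_l(w_S).
$$

They satisfy $\|y_j-w_S\|\le\alpha_k(P_r+G_S)$, and optimality of $w_S$ gives $\Pi_{\mathcal W}(y_{|S|})=w_S$. Since $\alpha_k\gamma_j\le1/L$, step $j$ is a contraction with factor $1-\alpha_k\gamma_j\mu$. Hence

$$
\|v_j-y_j\|\le(1-\alpha_k\gamma_j\mu)\|v_{j-1}-y_{j-1}\|+\alpha_k^2\gamma_jL(P_r+G_S),
$$

and so $u_{k+1}\le e^{-\alpha_k\mu}u_k+\alpha_k^2L(P_r+G_S)$.

With $t=k+k_0\ge2$ and $e^{-2/t}\le t^2/(t+1)^2$, we get

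$$
(t+1)^2u_{k+1}\le t^2u_k+9L(P_r+G_S)/\mu^2 .
$$

Sum over epochs, use $u_0\le D$, and add $R_\mu(S)\lesssim D\zeta_r$. $\square$

## Appendix B. Constructing the Coresets

### B.1 Proof of Lemma 2

Constants in this proof depend on $d$. Fix $q\in(0,1]$.

**Claim.** The cube $[0,1]^d$ can be split into $\lesssim q^{-(d+1)/2}h^{-(d-1)/2}$ classes, on each of which $\Delta$ is within $|\cdot|_1$-distance $7qh$ of an affine map.

For $d=1$, each coordinate of $\Delta$ is nondecreasing with values in $[-h,h]$. It suffices to group points by the mean of these coordinates, in intervals of length $qh$.

Now let $d\ge2$, and define

$$
\Psi(w)=\frac1m\sum_j\big(g_j(w)+g_j(w+he)\big)+\frac12\|w\|^2,
$$

$$
B_p(w)=\Psi(w)-\langle p,w\rangle-\min_z\big(\Psi(z)-\langle p,z\rangle\big).
$$

The function $B_p(w)$ is nonnegative and convex in $p$, and $B_p(w)-B_p(w')$ is affine in $p$.

*Step 1: a scale for each point.* Put

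$$
\omega(w,a)=\Psi(w+ae)+\Psi(w-ae)-2\Psi(w)\ge a^2.
$$

The *scale* of $w$ is the least $a\in\{h,2h,4h,\dots\}$ with $\omega(w,2a)>qa$. Write $t=qa$. If $a>h$, minimality gives

$$
\omega(w,a)\le t/2,\tag{1}
$$

so $a\le q/2$. In all cases $t\le1$.

*Step 2: each point has many approximate subgradients.* Fix $p(w)\in\partial\Psi(w)$, and let $U(w)=\{p:B_p(w)\le t\}$. This set is convex. It lies in the ball of radius $\sqrt d+4$ about the origin, because $\langle p,v\rangle\le\Psi(w+v)-\Psi(w)+t$ for $p\in U(w)$ and unit $v$. By strong convexity of $\Psi$, it contains the ball of radius $\sqrt{2t}$ about $p(w)$.

Since $\omega(w,2a)>t$, for one choice of $e'=\pm e$ the nonnegative convex function

$$
\psi(\lambda)=\Psi(w+\lambda e')-\Psi(w)-\lambda\langle p(w),e'\rangle
$$

has $\psi(2a)\ge t/2$. As $\psi(0)=0$, it follows that $\psi(\lambda)\ge\lambda q/4-t$ for all real $\lambda$. This gives an affine minorant of $\Psi$ on a line. By Hahn–Banach it extends to an affine minorant on $\mathbb R^d$, with value $\Psi(w)-t$ at $w$. The slope of the extension lies in $U(w)$, at distance at least $q/4$ from $p(w)$. Taking its convex hull with the ball gives

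$$
\operatorname{vol}U(w)\gtrsim q\,t^{(d-1)/2}.
$$

*Step 3: packing.* Let $U'(w)=\frac12\big(p(w)+U(w)\big)\subseteq U(w)$. Among the points of scale $a$, choose a maximal family of *centers* with pairwise disjoint sets $U'$. By volume, there are $\lesssim q^{-1}(qa)^{-(d-1)/2}$ centers. The geometric sum over $a\ge h$ gives the count in the Claim.

Assign each $w$ to a center $w^\circ$ of the same scale with $U'(w)\cap U'(w^\circ)\neq\emptyset$. Write $p^\circ=p(w^\circ)$. A common point has the form $c=(p^\circ+p')/2$, with $c\in U(w)$ and $p'\in U(w^\circ)$. The affine function $\ell(p)=B_p(w)-B_p(w^\circ)$ satisfies $\ell(c)\le t$ and $\ell(p')\ge-t$. Since $B_{p^\circ}(w^\circ)=0$,

$$
B_{p^\circ}(w)=2\ell(c)-\ell(p')\le3t.\tag{2}
$$

*Step 4: affine approximation.* The subdifferential sum rule at $w^\circ$ gives decompositions

$$
g_j(w)=A_j(w)+Q_j(w),\qquad g_j(w+he)=A'_j(w)+Q'_j(w).
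$$

Here $A_j,A_j'$ are affine, $Q_j,Q_j'$ are convex and nonnegative, and $\frac1m\sum_j(Q_j+Q_j')\le B_{p^\circ}$ everywhere.

If $a=h$, then (2) shows that $\Delta$ is within $3qh$ of $(A_j'-A_j)_j$ on the class.

If $a>h$, then (1) and (2) give $B_{p^\circ}(w+ae)+B_{p^\circ}(w-ae)\le7t$. Monotonicity of difference quotients and $Q_j\ge0$ give

$$
|Q_j(w+he)-Q_j(w)|\le\frac ha\big(Q_j(w+ae)+Q_j(w-ae)\big).
$$

So $\Delta$ is within $7th/a=7qh$ of the constant vector $(h\langle\nabla A_j,e\rangle)_j$. This proves the Claim.

*Step 5: from $|\cdot|_1$ to $|\cdot|_2$.* In each class choose points $z_0,\dots,z_k$ that form a simplex in its affine hull, with volume at least half the supremum. By Cramer's rule, every $w$ in the class has barycentric coordinates $|\lambda_i|\le2$.

The vector $v=\Delta(w)-\sum_i\lambda_i\Delta(z_i)$ has $|v|_1\lesssim qh$ by the Claim. It has $\|v\|_\infty\lesssim h$ by the Lipschitz bound. Hence $|v|_2\le K'h\sqrt q$ for some $K'\ge1$.

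If $\eta<h$, take $q=(\eta/(K'h))^2$ and use the span of the $\Delta(z_i)$ for each class. If $\eta\ge h$, the point $0$ suffices. $\square$

### B.2 Balancing and Reweighting

We use the following theorem of Lovett and Meka (2015). Let $v_i\in\mathbb R^m$ and $x^0\in[-1,1]^m$, and let $c_i\ge0$ satisfy $\sum_ie^{-c_i^2/16}\le m/16$. Then some partial coloring $x$ has

$$
|\langle x-x^0,v_i\rangle|\le c_i\|v_i\|\quad\text{for all }i.
$$

Their statement has finitely many vectors and entries arbitrarily close to $\pm1$. The exact, countable form follows by compactness.

**Lemma 4.** *Let $H\subseteq\mathbb R^m$ be a subspace of dimension at most $m/32$, let $T\subseteq\mathbb R^m$, and let $J\ge1$. Suppose that the projection of $T$ onto $H^\perp$ lies in the ball of radius $\tau$ about $0$, and has a $2^{-l}\tau$-net of size at most $m2^{Jl}$ for every $l\ge1$. Then for every $x^0\in[-1,1]^m$, some partial coloring $x$ has $x-x^0\perp H$ and*

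$$
\sup_{v\in T}|\langle x-x^0,v\rangle|\lesssim\tau\sqrt J.
$$

*Proof.* Take $\{0\}$ as the net at level $0$. After discarding unused net points, link each point at level $l$ to a point at level $l-1$ within distance $3\cdot2^{-l}\tau$. Give a basis of $H$ the threshold $0$. Give the links at level $l$ the threshold $c_l$ defined by $e^{-c_l^2/16}=2^{-(J+1)l-5}$.

The sum in the Lovett–Meka condition is at most $m/32+m/32$. Adding along chains and passing to the limit gives the bound $\sum_l3c_l2^{-l}\tau\lesssim\tau\sqrt J$. $\square$

**Lemma 5.** *Let $\|\cdot\|_*$ be a seminorm, and let $\chi$ be nonincreasing. Suppose that for every $m\ge r/2$, every $b\in\mathbb R^m$, and all $g_1,\dots,g_m$ that are losses multiplied by numbers in $[0,1]$, some partial coloring $x\perp b$ has*

$$
\Big\|\sum_jx_jg_j\Big\|_*\le\sqrt m\,\chi(m).
$$

*Then Algorithm 1 returns a coreset with all $\gamma_j\le4/r$ and $\|E\|_*\lesssim\chi(r/2)/\sqrt r$.*

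*Proof.* The weights in $A$ are at most $2/M$, so we may take $g_j=(M\gamma_j/2)f_j$ and $b=(\gamma_j)_{j\in A}$. A round preserves the total weight and creates no weight above $4/M$. It removes at least $M/8$ points, and it changes $F_S$ by at most $2\chi(r/2)/\sqrt M$ in the seminorm. These changes are dominated by a geometric series. $\square$

### B.3 Proof of Lemma 3(a)

Rescale so that $C=D=1$ and $\mathcal W\subseteq[0,1]^d$. Put $s=\delta_r\le1$.

*Case $d\le5$.* For $r<128$ a single point suffices, since $E$ is $2$-Lipschitz. Otherwise let $m\ge64$, $g_j$ and $b$ be as in Lemma 5. Let $T$ consist of the vectors

$$
2^{i/2}\big(g_j(w+2^{-i}se)-g_j(w)\big)_j,\qquad i\ge0,\quad w\in[0,1]^d,\quad e\in\{e_1,\dots,e_d\}.
$$

Apply Lemma 2 with $h=2^{-i}s$ and accuracy $2^{-i/2}\eta$. The bound on the number of subspaces decays like $2^{-i}$. So $T$ lies within $|\cdot|_2$-distance $\eta$ of the union of $\{0\}$ and at most

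$$
N(\eta)=Ks^{(d+3)/2}\eta^{-(d+1)}
$$

subspaces of dimension at most $d+1$.

Define $\eta_0$ by $(d+1)N(\eta_0)=m/64$. Let $H$ be spanned by $b$ and the subspaces for $\eta_0$. Then $\dim H\le m/32$, and the projection of $T$ lies within $\tau=\sqrt m\,\eta_0$ of $0$.

To cover the projection at level $l$, project the subspaces for accuracy $2^{-l-1}\eta_0$. In each, take a $2^{-l-1}\tau$-net of the ball of radius $2\tau$. Together with $0$, these are at most $m2^{Jl}$ points, with $J\lesssim1$.

Lemma 4 now gives $x\perp b$ such that $g=\sum_jx_jg_j$ changes by $\lesssim2^{-i/2}\tau$ along every axis-parallel segment of length $2^{-i}s$ in the cube. By binary expansion and continuity, it changes by $\lesssim\tau$ along every such segment of length at most $s$. Joining two points by an axis-parallel path gives

$$
\|g\|_*:=\sup_{w,w'\in\mathcal W}\frac{|g(w)-g(w')|}{\|w-w'\|+s}\lesssim\frac\tau s\lesssim\sqrt m\,\big(ms^{(d-1)/2}\big)^{-1/(d+1)}.
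$$

By Lemma 5,

$$
\|E\|_*\lesssim r^{-1/2}\big(rs^{(d-1)/2}\big)^{-1/(d+1)}=\delta_r.
$$

*Case $d\ge6$.* Sample $r$ losses uniformly with replacement, with weight $1/r$ per draw. Take a $\delta_r^2$-net of $\mathcal W$ of size at most $(3r/d)^d$. By Hoeffding's inequality and a union bound, with positive probability $|E(z)-E(z')|\lesssim\delta_r\|z-z'\|$ for all pairs of net points. Rounding two arbitrary points to the net adds $\lesssim\delta_r^2=\delta_rs$. $\square$

### B.4 Proof of Lemma 3(b)

Rescale so that $\beta=D=1$.

*Balancing Lipschitz maps.* Let $G_1,\dots,G_m:\mathcal W\to\mathbb R^d$ be $1$-Lipschitz, with $m\ge64d$. Put

$$
h=\min\{1,3(64d/m)^{1/d}\}\lesssim m^{-1/d}.
$$

Then $\mathcal W$ has an $h$-net of at most $m/(64d)$ points. Let $H$ be spanned by $b$ and by the $d$ coordinate vectors of $(G_j(z))_j$ at each net point $z$. Let $T$ consist of the vectors $(\langle G_j(w),u\rangle)_j$ with $w\in\mathcal W$ and $\|u\|=1$.

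Modulo $H$, such a vector equals $(\langle G_j(w)-G_j(z),u\rangle)_j$ for a net point $z$ with $\|w-z\|\le h$. Its entries are at most $h$ in absolute value. For fixed $z$, they change by at most $\|w-w'\|+h\|u-u'\|$. Volumetric nets in $w$ and $u$ verify the hypothesis of Lemma 4 with $\tau=h\sqrt m$ and $J=8d$. So for every $x^0$ there is a partial coloring with $x-x^0\perp b$ and

$$
\sup_{\mathcal W}\Big\|\sum_j(x_j-x_j^0)G_j\Big\|\lesssim\sqrt d\,m^{1/2-1/d}.\tag{3}
$$

*Case $\xi\le1$.* Apply (3) to $G_j=\nabla g_j$. Lemma 5 gives $\sup_{\mathcal W}\|\nabla E\|\lesssim\sqrt{d/r}\,r^{-1/d}$. Lemma 1(a) with $s=0$ gives radius $\lesssim\xi r^{-1/d}$.

*Case $\xi>1$.* If $\zeta_r=1$, any $r$ points with equal weights suffice. Otherwise put $\delta=\zeta_r<1$.

Let $d\ge2$. The set $Z_\delta$ lies in at most $2d^{3/2}/\delta$ hyperplanes. It therefore has an $h$-net of at most $m/(64(d+1))$ points, where

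$$
h=\min\Big\{1,\ 3\Big(\frac{128d^{3/2}(d+1)}{\delta m}\Big)^{\frac1{d-1}}\Big\}\lesssim(\delta m)^{-\frac1{d-1}}.
$$

When $h=1$, one point suffices, which is allowed because $m\ge128d$.

Let $H$ be spanned by $b$ and the vectors of values and partial derivatives of the $g_j$ at the net points. For $w\in Z_\delta$, the vector $(g_j(w))_j$ equals, modulo $H$, a vector of first-order Taylor remainders. On the ball of radius $h$ about a net point, each remainder is at most $h^2$ and is $h$-Lipschitz. So Lemma 4 applies with $\tau=h^2\sqrt m$ and $J=3d$. Lemma 5 gives

$$
\sup_{Z_\delta}|E|\lesssim\sqrt{d/r}\,(\delta r)^{-2/(d-1)}=\mu\xi\cdot r^{-2/d}\xi^{-1/d}=\mu\delta^2 .
$$

By Lemma 1(b), the radius is $\lesssim\delta$.

For $d=1$ we have $\delta=1/r$. The set $Z_{512\delta}$ has at most $1+r/512$ points, so $H$ can contain $b$ and all their value vectors. Then $E$ vanishes on this set, and Lemma 1(b) applies again. $\square$

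### B.5 Proof of Lemma 3(c)

Rescale so that $D=1$. We first show that any $m$ maps $G_j$ that are $1$-Lipschitz and bounded by $1$ admit full signs with

$$
\sup_{\mathcal W}\Big\|\sum_j\pm G_j\Big\|\lesssim\sqrt d\,\big(m^{1/2-1/d}+\log2m\big).\tag{4}
$$

Starting from $0$, apply (3) repeatedly to the entries not yet equal to $\pm1$, until $m'<64d$ remain. Their number at least halves each time. The errors sum geometrically for $d\ge3$, and each is $\lesssim1$ for $d\le2$.

Round the last $m'$ entries independently and without bias. At one fixed point of $\mathcal W$, some rounding has error at most $\sqrt{m'}\le8\sqrt d$. At other points the error is larger by at most $2m'$, which is $\lesssim\sqrt d\,(m')^{1/2-1/d}$ when $m'\ge1$. This proves (4).

The maps $a_j=\gamma_j(\nabla f_j-\nabla F_S)$ sum to zero. After division by $16(C+\beta)/r$, their pairwise differences satisfy the hypotheses of (4).

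Split $S$ recursively down to single elements. In each block, pair the elements, sign the pair differences using (4), and send the members of each pair to opposite halves accordingly. Place an unpaired element in either half. At depth $i<\log_2r$, the sums over the two halves of a block differ in supremum norm by at most

$$
\vartheta_i=K\frac{C+\beta}r\sqrt d\,\big((r/2^i)^{1/2-1/d}+\log r\big).
$$

Let $\sigma_i$ be the largest norm of a block sum at depth $i$. Then $\sigma_0=0$ and $\sigma_{i+1}\le(\sigma_i+\vartheta_i)/2$, so $\sum_i\sigma_i\le\sum_i\vartheta_i$.

In the left-to-right order of the leaves, every prefix is a disjoint union of at most one block per depth. Its sum therefore has norm at most $\sum_i\vartheta_i\le P_r$, for a suitable constant in $P_r$. $\square$

## Appendix C. Proof of Theorem 3

Write $w=(x,y)\in\mathbb R^{d-1}\times\mathbb R$. Put $\nu_i=\gamma_i-1/n$, with $\gamma_i=0$ outside $S$. Then $E=\sum_i\nu_if_i$ and $\sum_i\nu_i=0$. If $n\ge2r$, then $\|\nu\|_1\ge1/2$ and $\|\nu\|^2\ge1/(2n)$. By rescaling, it suffices to treat any fixed values of $C$, $\beta$ and $D$.

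### C.1 Flat Segments and Sign Patterns

**Lemma 6.** *Suppose that every loss is differentiable at $w^\circ$ and affine on the segment $w^\circ+[-\ell,\ell]e_d\subseteq\mathcal W$. If $\nabla E(w^\circ)=\vartheta e_d$, then $R_\mu(S)\ge\min\{\ell,|\vartheta|/\mu\}$.*

*Proof.* Take $\rho(w)=\frac\mu2\|w-w^\circ\|^2-\langle\nabla F(w^\circ),w\rangle$, so that $w_*=w^\circ$. With $u=\|w-w^\circ\|$, convexity gives

$$
f_S(w)-f_S(w^\circ)\ge\mu u^2/2-|\vartheta|u,
$$

with equality on one half of the segment. The right side strictly decreases until $u=|\vartheta|/\mu$. So no point with $u<\min\{\ell,|\vartheta|/\mu\}$ minimizes $f_S$. $\square$

**Lemma 7.** *For integers $1\le b\le r$ there are $n\ge2r$ and at most $300(r/b)2^b$ patterns $\sigma\in\{\pm1\}^n$ such that $\max_\sigma|\langle\nu,\sigma\rangle|\ge\frac17\sqrt{b/r}$ whenever $\|\nu\|_1\ge\frac12$.*

*Proof.* Let $k=\lceil2r/b\rceil\le3r/b$, $n=bk$ and $N=100k$. Draw $s_1,\dots,s_N$ uniformly from $\{\pm1\}^k$. For unit $v$, Khintchine's inequality gives $\mathbb E|\langle v,s_1\rangle|\ge1/\sqrt2$. Symmetrization and contraction give

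$$
\mathbb E\sup_{\|v\|=1}\Big(\mathbb E|\langle v,s_1\rangle|-\frac1N\sum_t|\langle v,s_t\rangle|\Big)\le2\sqrt{k/N}=\frac15 .
$$

So some draw has $\frac1N\sum_t|\langle v,s_t\rangle|\ge\|v\|/2$ for all $v$.

Use all patterns $(\pm s_t,\dots,\pm s_t)$ with $b$ blocks and arbitrary block signs. Splitting $\nu$ into blocks $\nu^{(l)}$, the maximum is at least

$$
\frac12\sum_l\|\nu^{(l)}\|\ge\frac{\|\nu\|_1}{2\sqrt k}\ge\frac17\sqrt{b/r}.\qquad\square
$$

### C.2 Parts (i), (iii) and (iv)

Let $\mathcal W$ be the unit ball, and let $h,\lambda>0$. Suppose that $\mathcal P$ is a finite $h$-separated set with

$$
|\mathcal P|\ge300(r/b)2^b,\qquad\|(p_x,p_y/\lambda)\|\le\tfrac14\quad\text{for all }p\in\mathcal P.\tag{5}
$$

Assign a pattern $\sigma^p$ from Lemma 7 to each $p$, using every pattern. Define

$$
\tilde g_i(v)=\max_{p\in\mathcal P}\Big\{\langle p,v\rangle-\tfrac12\|p\|^2+\tfrac h8\sigma^p_i\langle e_d,v-p\rangle\Big\}.
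$$

Suppose that $t=\|v-p\|\le h/4$. Any other $p'$ has $t'=\|v-p'\|\ge3h/4$. Piece $p$ then exceeds piece $p'$ by at least $(t+t')\big(\frac{t'-t}2-\frac h8\big)>0$.

Let $g_i(w)=\min_v\{\tilde g_i(v)+\frac12\|w-v\|^2\}$ be the Moreau envelope. It is convex with $1$-Lipschitz gradient, and $\nabla g_i(v+u)=u$ whenever $u\in\partial\tilde g_i(v)$. Hence $\nabla g_i=p+\frac h8\sigma_i^pe_d$ on the ball of radius $h/8$ about $2p$. All gradients of $g_i$ lie in the convex hull of these slopes.

Take $f_i(x,y)=g_i(x,\lambda y)$. Every loss is affine along $e_d$ within distance $h/(8\lambda)$ of $w_p=(2p_x,2p_y/\lambda)$, and

$$
\nabla E(w_p)=\tfrac{\lambda h}8\langle\nu,\sigma^p\rangle e_d.
$$

Since $\|w_p\|\le1/2$, Lemmas 6 and 7 give

$$
R_\mu(S)\ge\min\Big\{\frac12,\ \frac h{8\lambda},\ \frac{\lambda h}{56\mu}\sqrt{\frac br}\Big\}.\tag{6}
$$

Below, $\mathcal P$ is a maximal $h$-separated subset of the stated region, and its size is bounded from below by volume.

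*Part (iv), with $\beta=1$.* Take $b=d$, $\lambda=\min\{1,\xi^{-1/2}\}$ and $h=(\lambda/r)^{1/d}/2400$. Use the whole ellipsoid in (5). Then $|\mathcal P|\ge\lambda(4h)^{-d}=600^dr$, which suffices. The gradients are $1$-Lipschitz because $\lambda\le1$. Substituting in (6) gives $R_\mu(S)\gtrsim\zeta_r$.

For the remaining parts let $C=D=2$ and $\mu=1$.

*Part (i), $d\ge5$.* Take $h=(b/r)^{1/4}/64$ and $\lambda=1/h$. Use the region $p_y=0$, $\|p_x\|\le\frac14$. The losses are $1$-Lipschitz, and (6) gives $R_\mu(S)\gtrsim\sqrt{b/r}$. Since $|\mathcal P|\ge(4h)^{-(d-1)}$, condition (5) holds provided that

$$
16^{d-1}(r/b)^{(d-5)/4}\ge300\cdot2^b.\tag{7}
$$

For $d=5$, take $b=1$.

For $d\ge6$, put $\Lambda=r/d$ and $b=\lceil\frac d{48}\log_2(2\Lambda)\rceil$. Then $r/b\ge\max\{1,\sqrt\Lambda/2\}$ and $(d-5)/4\ge d/24$. The left side of (7) is at least $16^{d-1}2^{-d/24}\Lambda^{d/48}$. The right side is at most $600(2\Lambda)^{d/48}$. So (7) holds, and $\sqrt{b/r}\gtrsim\delta_r$.

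*Part (i), $2\le d\le4$.* Take $b=1$, $\lambda=r^{1/4}$ and $h=(\lambda r)^{-1/d}/2400$. Use the region $\|(p_x,\lambda p_y)\|\le\frac14$. Then $|\mathcal P|\ge\lambda^{-1}(4h)^{-d}\ge600r$. The losses are $1$-Lipschitz because $\lambda h\le1$. Now (6) gives $R_\mu(S)\gtrsim h/\lambda\asymp r^{-(d+5)/(4d)}$.

*Part (i), $d=1$.* Instead take $n=2r$ and $f_i(y)=|y-i/(2n)|$. At the kink of an omitted loss, $E'$ jumps by $-2/n$. So $|E'|\ge1/n$ on an adjacent kink-free interval of length $1/(2n)$. Lemma 6 gives $R_\mu(S)\gtrsim1/r$.

*Part (iii).* Take $b=r$, $\lambda=1/h$ and the region $p_y=0$, $\|p_x\|\le\frac14$. Since $d\ge2$, condition (5) holds for small enough $h$. The losses are $1$-Lipschitz, and Lemma 7 gives $\|\nabla E(w_p)\|\ge1/56$ for some $p$.

### C.3 Part (ii)

For $d\ge5$, the claim follows from part (i) and Lemma 1(a). Let $d\le4$. Put

$$
a=(r\delta_r)^{-1/2}\le1,\qquad q=c_0r\delta_r^2\le c_0,
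$$

where $c_0\le1/8$ is a small constant. We place an independent, rescaled random hinge in each of many thin cells.

*A random loss.* For each $p\in5a\mathbb Z^{d-1}\cap[0,1]^{d-1}$, let $\varphi_p(z)=(\langle\theta_p,z\rangle-b_p)_+$. Here $\theta_p$ is uniform on the unit sphere, $b_p$ is uniform on $[-1,1]$, and all choices are independent. For $d=1$ there is a single index $p$. Define

$$
g(x,y)=\max_p\Big\{\langle p,x\rangle-\tfrac12\|p\|^2+a^2\varphi_p\Big(\frac{x-p}a,\frac y{a^2}\Big)\Big\}.
$$

This function is convex and $3$-Lipschitz.

Cell $p$ is the set where the argument of $\varphi_p$ lies in the unit ball. On it, piece $p$ is at least $\frac12\|x\|^2-\frac12a^2$. Any other piece $p'$ has $t=\|x-p'\|/a\ge4$, and is at most

$$
\tfrac12\|x\|^2+a^2(-t^2/2+t+2)\le\tfrac12\|x\|^2-2a^2.
$$

So piece $p$ is active on cell $p$. Let $\mathcal W$ be a ball of constant radius that contains all cells.

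*Test segments.* For $z\in q\mathbb Z^d$ with $\|z\|\le\frac12$, let $X_{p,z}$ be the difference quotient of $\varphi_p$ on $[z,z+\frac q4e_d]$. It equals a difference quotient of $g$ on a segment of length $a^2q/4\asymp\delta_r$. Integrating over $b_p$ and $\theta_p$ gives $\mathbb EX_{p,z}=(z_d+q/8)/(2d)$.

Let $\mathcal U$ be the space of arrays $c$ with $\sum_zc_{p,z}=\sum_zc_{p,z}z_d=0$ for every $p$. Its dimension $N$ and the number of test segments are both of order

$$
a^{-(d-1)}q^{-d}=c_0^{-d}r.
$$

Fix $c_0$ so that $N\ge8r$. Then $N\asymp r$.

*Second moments.* Fix $c\in\mathcal U$ and a cell $p$. Let $\pi$ be the signed measure that spreads mass $c_{p,z}$ uniformly on each segment $[z,z+\frac q4e_d]$. Then

$$
\sum_zc_{p,z}X_{p,z}=(\theta_p)_d\;\pi\{u:\langle\theta_p,u\rangle>b_p\}.
$$

The measure $\pi$ has total mass zero and is supported in the unit ball. Plancherel's theorem in $b_p$, followed by polar coordinates, gives

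$$
\mathbb E\Big(\sum_zc_{p,z}X_{p,z}\Big)^2\asymp\int_{\mathbb R^d}\frac{\omega_d^2}{\|\omega\|^{d+3}}\,|\hat\pi(\omega)|^2\,d\omega .
$$

Restrict the integral to $[2\pi/q,4\pi/q]^d$, which is one period of $\sum_zc_{p,z}e^{i\langle\omega,z\rangle}$. On this cube the weight is $\gtrsim q^{d+1}$. Averaging over a segment multiplies the modulus of the transform by $\sin(q\omega_d/8)/(q\omega_d/8)\ge1/2$. By Parseval's identity, the integral is $\gtrsim q\sum_zc_{p,z}^2$.

The sums for different cells are independent and have mean zero. Hence

$$
\mathbb E\langle c,X\rangle^2\gtrsim q\|c\|^2\qquad\text{for all }c\in\mathcal U.
$$

*Choosing the data.* Draw $M$ independent losses. Let $X^i$ be their arrays of difference quotients, and let $Y^i$ be the projections onto $\mathcal U$. For large $M$, some draw makes the least eigenvalue of $\Sigma=\frac1M\sum_iY^i(Y^i)^\top$ on $\mathcal U$ at least a constant times $q$.

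We use restricted invertibility (Spielman and Srivastava, 2012) in the following form. If $\sum_{i\le M}v_iv_i^\top=I_N$, then some set of $n=\lfloor N/4\rfloor$ indices satisfies

$$
\Big\|\sum_i\nu_iv_i\Big\|^2\ge\frac N{4M}\|\nu\|^2
$$

for all $\nu$ supported on it.

Apply this to $v_i=\Sigma^{-1/2}Y^i/\sqrt M$, and take the selected $n\ge2r$ losses as the data set. For any coreset of size $r$,

$$
\Big\|\sum_i\nu_iX^i\Big\|^2\ge\Big\|\sum_i\nu_iY^i\Big\|^2\gtrsim qN\|\nu\|^2\gtrsim q .
$$

There are $\lesssim r$ test segments. On one of them, the difference quotient of $E$ therefore has absolute value $\gtrsim\sqrt{q/r}\asymp\delta_r$. That segment has length $\asymp\delta_r$, so $(\epsilon,D\delta_r)$-matching forces $\epsilon\gtrsim\delta_r$. $\square$
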